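# Generalization of Deep DropConnect Networks from Exponentially Small Training Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a sufficiently small DropConnect training loss guarantees generalization, with no assumption on the weights or the data distribution. Consider a binary ReLU classifier with $L$ DropConnect layers, $N$ masked weights, $U$ units and keep probability $p$ bounded away from 1. Suppose its loss on $m$ examples is at most $e^{-t}$, where $t$ exceeds $U$ by a polylogarithmic factor. Then a random subnetwork of width $\tilde O(1+pN/t)$, evaluated with trimmed sums and without retraining, has test error $\tilde O(L^2(1+pN/t)^2/m)$. We prove three converses for $p=1/2$. The exponent 2 on $pN/t$ cannot be lowered. Mean inference and Gaussian inference do not satisfy the bound. Finally, at width $n$ and logarithmic depth, with $t$ within a constant factor of its best possible value, Dropout can still fit arbitrary labels on $\Omega(\sqrt n)$ points, while DropConnect can do so on only polylogarithmically many.

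## 1. Introduction

DropConnect (Wan et al., 2013) trains a neural network while deleting its weights at random, much as Dropout (Hinton et al., 2012) deletes its units. Its purpose is to let very large networks generalize. The Rademacher bound of Wan et al., like that of Gao and Zhou (2016), assumes bounded weights. Masking does not supply such a bound, since the training objective is unchanged when one layer is scaled up and the next scaled down (Helmbold and Long, 2017).

Arora et al. (2021) therefore sought guarantees in terms of what training actually minimizes. They obtained one for Dropout with a single hidden layer, which depends on the rank of the input covariance. Results for deep networks involve further quantities: Jacobian and Hessian norms (Wei et al., 2020), mutual information (He and Goldfeld, 2024), or layerwise noise sensitivities (Arora et al., 2018; Baykal et al., 2019). The size-independent bounds of Golowich et al. (2018) and Shamir (2026) require norm constraints.

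In this paper we bound the test error of a deep DropConnect network using only its architecture and its training loss. The loss must be exponentially small, so the result concerns the end point of optimization, as maximum margin theory does. To our knowledge it is the first distribution-free, norm-free bound for deep masked networks that can stay polylogarithmic as the width grows.

## 2. Motivation

Consider a network whose layers have width $n$, and suppose that a random mask misclassifies a given example with probability $e^{-t}$. Then every set of masks of probability greater than $e^{-t}$ contains one that gives the right answer. We can think of $t$ as a budget to be spent on choosing an unusual mask.

### 2.1. Dropout

Dropout erases a whole layer with probability $(1-p)^n$. The budget is thus $O(n)$, or a constant per unit. We will see that this is too little to prevent memorization.

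### 2.2. DropConnect

With DropConnect the budget can be of order $n^2$. Moreover, each unit has its own row of the mask, so units can be controlled separately. A budget of $\tau$ moves the input of a unit by about $\sqrt\tau$ standard deviations. For fixed $p$, this is also the error made in estimating that input from a $1/\tau$ fraction of the previous layer. We can therefore hope to steer the full network so that it imitates a narrow random subnetwork. The subnetwork must then be correct, and it has few parameters.

The difficulty is that the imitation cannot be exact, and arbitrary weights can amplify any discrepancy. We make the discrepancies independent and unbiased, and then each layer can absorb those of the layer before it.

Subsampling was used to prove margin bounds by Schapire et al. (1998). Wager et al. (2014) related error probabilities with and without Dropout for linear classifiers under a topic model. Our estimator is related to trimmed means (Lugosi and Mendelson, 2021), and its analysis uses the head and tail decomposition of Montgomery-Smith (1990). Tilting the masks is a classical large deviation device, applied by Yao (2026) to the output layer of a DropConnect network.

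Section 3 defines the model and the inference rule. Section 4 states the bound and Section 5 its converses. The main proofs are in the appendix.

## 3. Model Description

The model has three components:

1. **Input:** $v^0=x\in\mathbb R^{n_0}$, possibly produced by a fixed feature extractor. Labels are $y\in\{\pm1\}$.
2. **DropConnect layers:** $v^l=\mathrm{relu}\big((M_l\star W_l)(v^{l-1},1)\big)\in\mathbb R^{n_l}$ for $l=1,\dots,L$. Here $\star$ is the entrywise product and the mask entries are independent $\mathrm{Bernoulli}(p)$. Biases are the weights of a constant unit, and are masked too.
3. **Output layer:** $f(x;\theta,M)=w\cdot v^L+b$, where $\theta=(W_1,\dots,W_L,w,b)$. As in Wan et al., this layer is not masked.

Put $N=\sum_{l=1}^Ln_l(n_{l-1}+1)$ and $U=\sum_{l=0}^Ln_l$. We fix $p_0<1$ and assume $0<p\le p_0$. Unless stated otherwise, constants depend only on $p_0$. Unnumbered constants $c,C>0$ may change from line to line.

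### 3.1. Training

DropConnect training minimizes the cross entropy averaged over masks:
$$\hat A(\theta)=\frac1m\sum_{i=1}^m\mathbf E_M\ln\big(1+e^{-y_if(x_i;\theta,M)}\big).$$
Define the *error exponent* of an example by
$$T_\theta(x,y)=-\ln\Pr_M[\,yf(x;\theta,M)\le0\,].$$
A mistake costs at least $\ln2$, so every training example satisfies
$$T_\theta(x_i,y_i)\ge-\ln\hat A(\theta)-\ln(2m).\tag{1}$$

### 3.2. Inference

We keep about $k$ random units in each layer. A kept unit discards its largest incoming terms and rescales the sum of the rest. If the terms decay too quickly for averaging to make sense, it copies one of them instead. The integer constant $C_0$ below is fixed in the appendix.

---

**Algorithm 1** Pruned inference

**Input:** example $x$, parameters $\theta$, width $k\ge1$, tolerance $\eta\in(0,1)$.

Set $\Lambda=\lceil\ln(8N/(p\eta))\rceil$, $K=C_0\Lambda$, $J=3\Lambda$ and $\alpha=1/(12L)$.

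**Sampling (once, for all inputs):** For $l=0,\dots,L$, put each unit of layer $l$ in $S_l$ independently with probability $r_l=\min\{p/2,\ k/(n_l+1)\}$. For $l<L$ this includes the constant unit.

**Forward pass:** Set $h^0=x$. Constant units have value 1. For $l=1,\dots,L$ and each nonconstant $j\in S_l$:

1. List the terms $(W_l)_{ji}h_i^{l-1}$, $i\in S_{l-1}$, as $z_{(1)},z_{(2)},\dots$ by decreasing absolute value. Break ties by index and extend the list with zeros. Put $B_s=|z_{(sK)}|$.
2. *Flat case.* If some $s\in\{1,\dots,J\}$ has $B_{s+1}\ge B_s/2$, take the least one and let $\hat u=(p/r_{l-1})\sum_{a>sK}z_{(a)}$. Set $h^l_j=\hat u$ if $\hat u>8B_s$, and $h^l_j=0$ otherwise.
3. *Steep case.* If there is no such $s$, set $h_j^l=\kappa_l\max\{z_{(K)},0\}$, where $\kappa_l=1-\alpha$ for $l<L$ and $\kappa_L=1/2$.

**Output:** Let $B$ be the $K$th largest of $|w_jh^L_j|$, $j\in S_L$, or 0 if $|S_L|<K$. With $\mathrm{clip}_B$ denoting projection onto $[-B,B]$, return
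$$\hat f(x)=b+\frac1{r_L}\sum_{j\in S_L}\mathrm{clip}_B(w_jh_j^L).$$

---

The algorithm uses no training data and ignores all weights outside the sampled subnetwork.

## 4. Model Generalization Bound

The main inequality compares the pruned network with the masked network.

**Theorem 1** (Pruning). *There is a constant $C_1\ge1$ such that, for every architecture and all $\theta,x,y,k,\eta$,*
$$\Pr_S[\,y\hat f(x)\le0\,]\le\eta+\exp\Big(C_1\Lambda^2\Big(U+\frac{pN}k\Big)\Big)\Pr_M[\,yf(x;\theta,M)\le0\,].\tag{2}$$

**Theorem 2** (Generalization). *Let $\delta\in(0,1)$ and $\eta=\delta/(6m)$. Fix*
$$t\ge4C_1\Lambda^2U,\qquad k=\max\{\Lambda,\ 4C_1\Lambda^2pN/t\}.$$
*Let $\theta$ be obtained in any way from $m$ independent examples from any distribution, and draw $S$ independently. Let $\hat e_t$ be the fraction of training examples with $T_\theta<t$. With probability at least $1-\delta$, both*
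$$\Pr_{x,y}[\,y\hat f(x)\le0\,]\qquad\text{and}\qquad\Pr_{x,y}[\,T_\theta(x,-y)\ge t\,]$$
*are at most*
$$2\hat e_t+\frac{CL^2\Lambda^5}{m}\Big(1+\frac{pN}t\Big)^2.\tag{3}$$
*If $\hat A(\theta)\le e^{-2t}$, then $\hat e_t=0$.*

Eqn. 3 is the usual bound for a network of width about $pN/t$, whatever the actual width. The second probability concerns the original network: on new data, it is rarely wrong with confidence $1-e^{-t}$.

The required loss is attained whenever a small network explains the labels without relying heavily on any one input coordinate. An example is a high resolution image whose label is determined, with a margin, by a coarse version of the image.

**Corollary 1** (Minimizers). *Fix $p$, $L$ and an integer $G$, and let constants depend on them. Suppose $x\in[-1,1]^{n_0}$ and $yg(x)\ge1$ almost surely. Here $g$ is a bias-free ReLU network with $L$ hidden layers of width $G$, first-layer weights at most $G/n_0$ in absolute value, and other weights at most $G$ in absolute value. Suppose $n\le n_l\le Gn$ for $0\le l\le L$, and $n\ge C\ln^2(2nm/\delta)$.*

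*Then $\inf\hat A\le e^{-2cn^2}$. For any training procedure attaining $\hat A\le e^{-cn^2}$, and in particular for any choice of minimizer, Algorithm 1 with a suitable $k=O(\ln^2(2nm/\delta))$ has test error at most*
$$C\ln^5(2nm/\delta)/m$$
*with probability at least $1-\delta$.*

## 5. Lower Bounds

In this section $p=1/2$. An architecture *$t$-shatters* a set of inputs if every labelling of the set is realized by some $\theta$ with error exponent at least $t$ at every point.

Shattering limits every inference rule. Give $D$ shattered points the uniform distribution and random labels, and fit a sample of size $m\le D/2$. Then $\hat e_t=0$, but the weights carry no information about the unseen labels. Any rule therefore has expected test error at least $1/4$.

### 5.1. The exponent

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, whenever $n\le t\le n^2$, a DropConnect architecture with all widths at most $n$ and depth $O(\log n)$ $t$-shatters $\lfloor c_\varepsilon(n^2/t)^{2-\varepsilon}\rfloor$ points.*

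Here $N=O(n^2\log n)$, so the square in Eqn. 3 is optimal. At $t=n$ the theorem gives $\Omega(n^{2-\varepsilon})$ points. Thus, for these architectures, an exponent below $n$ cannot improve on parameter counting by any fixed power of $n$. The restriction to very small losses is inherent in bounds of this kind.

### 5.2. The inference rule

Let $x=(y\mathbf 1_n,e_I)\in\mathbb R^{2n}$, with $y$ and $I\in\{1,\dots,n\}$ independent and uniform. Use one hidden layer. Give $n$ units weights $1/n$ on the first block and output weight $n^3$, and give another $n$ units the opposite weights. Every example has error exponent $n^2\ln2$, and $\hat A=e^{-\Omega(n^2)}$.

After seeing $m\le n/2$ examples, put an enormous positive weight from each unseen coordinate of the second block to each of the first $n$ units. The training loss does not change. On every input with unseen $I$, however, the prediction is now $+1$ under mean inference, under the Gaussian inference of Wan et al. with exact averages, and under the exact mixture over masks (for $n\ge2$). All three have test error at least $1/4$. Some change to the inference rule is therefore necessary.

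### 5.3. Dropout

Define the error exponent for Dropout in the same way, dropping input and hidden units and keeping biases. At width $n$ it is at most $n\ln2$ on one of the two classes, since the entire last layer may be erased.

**Theorem 4.** *There is $c>0$ such that, for all large $n$, a Dropout architecture with all widths at most $n$ and depth $O(\log n)$ $cn$-shatters at least $c\sqrt n$ points.*

For DropConnect the corresponding ceiling is $O(n^2)$. By Theorem 2 and the random labelling argument above, DropConnect architectures of this size $\Omega(n^2)$-shatter only $\mathrm{polylog}(n)$ points. A nearly optimal exponent thus rules out memorization for DropConnect but not for Dropout. In shallow linear networks, by contrast, the two methods induce the same regularizer (Pal et al., 2020).

## 6. Discussion

We have shown that DropConnect can regularize a deep network without help from weight norms. Once $t$ exceeds the number of units by logarithmic factors, a loss of $e^{-t}$ reduces the effective width to about $pN/t$. The resulting bound is nearly optimal among bounds based on the error exponent.

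We do not show that stochastic gradient descent reaches such losses in reasonable time, and the bound does not explain the errors measured in ordinary training runs. Theorem 3 shows that such an explanation must use more than the error exponent.

## 7. Appendix

### 7.1. Preliminaries

The *cost* of an event is the negative logarithm of its probability. Deleting $q$ specified weights costs at most $qp/(1-p_0)$.

**Lemma 1.** *Let $P$ and $Q$ be product Bernoulli measures, with all parameters equal to $\pi\in(0,1)$ for $P$ and with parameters $q_i$ for $Q$. For every event $E$,*
$$P(E)\ge Q(E)^2\exp\Big(-\sum_i\frac{(q_i-\pi)^2}{\pi(1-\pi)}\Big).$$

*Proof.* Apply Cauchy–Schwarz, using $\mathbf E_P(dQ/dP)^2=\prod_i\big(1+\frac{(q_i-\pi)^2}{\pi(1-\pi)}\big)$. □

**Lemma 2** (Hitting an interval). *Let $Y=\sum_{i=1}^nM_iz_i$, with independent $M_i\sim\mathrm{Bernoulli}(\pi)$ and $|z_i|\le\beta$. Let $Y$ have mean $\mu$ and variance $\sigma^2>0$. Suppose $\phi\ge3$ and $\phi\beta\le\sigma$. Then every closed interval $I\subset[\mu-(\phi-3)\sigma,\ \mu+(\phi-3)\sigma]$ of length $\beta$ satisfies*
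$$\Pr[Y\in I]\ge\frac{e^{-\phi^2}}{4(n+1)^2}.$$

*Proof.* Draw independent masks $M^\pm$ with parameters $q_i^\pm=\pi\pm\pi(1-\pi)\phi z_i/\sigma$. These lie in $[0,1]$ and satisfy $q_i^\pm(1-q_i^\pm)\le2\pi(1-\pi)$. The corresponding sums $Y^\pm$ have means $\mu\pm\phi\sigma$ and variances at most $2\sigma^2$. By Chebyshev's inequality, with probability at least $5/9$ we have $Y^-\le\min I$ and $Y^+\ge\max I$.

Change $M^-$ into $M^+$ one coordinate at a time. Each step changes the sum by at most $\beta$, so on this event one of the $n+1$ sums lies in $I$. Hence some fixed intermediate product measure gives $I$ probability at least $1/(2(n+1))$. Apply Lemma 1 to that measure. The sum in its exponent equals $\phi^2$. □

**Definition 1.** *Random pairs $(S_i,\rho_i)$ are $(r,R)$-admissible if they are independent across $i$ and*
$$S_i\sim\mathrm{Bernoulli}(r),\qquad0\le\rho_i\le R,\qquad\mathbf E\rho_i=1,\qquad S_i=1\Rightarrow\rho_i\ge1.$$

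In our application, $S_i$ records whether unit $i$ is sampled, and $\rho_i$ is the ratio of its steered value to its pruned value.

Fix numbers $|z_1|\ge\dots\ge|z_n|$, where $n\le N$, and admissible pairs with $r\le p/2$ and $R\le3/2$. Extend the sequence by infinitely many zeros, independently sampled at rate $r$, with $\rho_i=1$. Let $q_s$ be the position of the $sK$th sampled term, with $q_0=0$. Put $V_q=\sum_{i>q}z_i^2$.

**Lemma 3** (Typical samples). *If $C_0$ is large enough, the following hold together with probability at least $1-e^{-\Lambda}$.*

1. *$K/(2r)\le q_s-q_{s-1}\le2K/r$ for $1\le s\le J+1$.*
2. *For every $q$ with $z_q\ne0$ and $V_q\ge Kz_q^2/(8r)$,*
$$\Big|\sum_{i>q}(S_i/r-\rho_i)z_i\Big|\le8\sqrt{\Lambda V_q/r},\qquad\sum_{i>q}\rho_i^2z_i^2\ge V_q/4.$$
3. *For every $q\ge K/(2r)$ with $z_q\ne0$, the numbers $\zeta_i=\mathrm{clip}_{|z_q|}(z_i)$ satisfy*
$$\Big|\sum_i(S_i/r-1)\zeta_i\Big|\le8\|\zeta\|_2\sqrt{\Lambda/r}.$$

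*Proof.* By Chernoff's bound, each inequality in item 1 fails with probability at most $e^{-cK}$.

Fix $q$ as in item 2. The summands are independent, centered and bounded by $|z_q|/r$, with total variance at most $2V_q/r$. If $C_0\ge8$, then $\Lambda|z_q|/r\le\sqrt{\Lambda V_q/r}$. Bernstein's inequality gives the first estimate except with probability $2e^{-4\Lambda}$. Chernoff's bound gives $\sum_{i>q}\rho_iz_i^2\ge V_q/2$ except with probability $e^{-cK}$, and Cauchy–Schwarz then gives the second estimate.

Item 3 follows from the same use of Bernstein's inequality, because $\|\zeta\|_2^2\ge qz_q^2$. For large $C_0$, the total failure probability is at most $(2J+2+5N)e^{-4\Lambda}\le e^{-\Lambda}$. □

### 7.2. Bound Derivation

Set $\varepsilon_0=(1-p_0)/2$ and $R_l=5/4+3\alpha l$. For $1\le l\le L$,
$$\frac{R_{l-1}+\alpha}{1-\alpha}\le R_l\le\frac32.\tag{4}$$

**Lemma 4** (Steering one unit). *Fix an outcome of $(r,R_{l-1})$-admissible pairs satisfying the conclusions of Lemma 3. Let $h$ be the value that Algorithm 1 computes in layer $l$ from the sampled $z_i$. Let $v=\mathrm{relu}(\sum_{i\le n}M_i\rho_iz_i)$, with independent $M_i\sim\mathrm{Bernoulli}(p)$. If $C_0$ is large enough, the following hold with $\tau=Cp\Lambda^2/r$.*

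*(a) If $h=0$, the event $v=0$ costs at most $\tau$.*

*(b) If $h>0$ and $l<L$, there is $\Delta\in(0,(R_l-1)h]$ such that each of the events*
$$\mathrm{High}=\{h\le v\le h+\Delta\},\qquad\mathrm{Low}=\{v\le h-\Delta\}$$
*costs at most $\tau$.*

*(c) If $h>0$, $l=L$ and $0\le\varepsilon\le\varepsilon_0$, each of the events $v\ge(1+\varepsilon)h$ and $v\le(1-\varepsilon)h$ costs at most $\tau+Cpn\varepsilon^2$.*

*Proof.* By item 1 of Lemma 3, deleting any subset of the first $q_{J+1}$ terms costs $O(p\Lambda^2/r)$. Keeping one specified term costs $\ln(1/p)\le\Lambda$. Recall that $p/r\ge2$.

*Steep case.* Put $z_*=z_{q_1}$, which is nonzero. Since $B_{J+1}<2^{-J}|z_*|$, the terms after position $q_{J+1}$ contribute at most $2N2^{-J}|z_*|\le\alpha|z_*|$ in absolute value under any mask. Since $q_1$ is sampled, $1\le\rho_{q_1}\le R_{l-1}$.

Keep only term $q_1$ among the first $q_{J+1}$. If $z_*<0$, then $v=0$, proving (a). If $z_*>0$, then
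$$(1-\alpha)z_*\le v\le(R_{l-1}+\alpha)z_*.$$
For $l<L$, Eqn. 4 gives $v\in[h,R_lh]$. For $l=L$, we get $v\ge3h/2$. Deleting all of the first $q_{J+1}$ terms instead gives $v\le\alpha z_*\le h/2$. This proves (b), with $\Delta=(R_l-1)h$, and (c).

*Flat case.* Let $s$ be the index chosen by the algorithm. Put $q=q_s$ and $B=B_s$, and delete the first $q$ terms. If $B=0$, then $v=h=0$ and we are done. Otherwise, at least $K/(2r)$ of the remaining $z_i$ have absolute value at least $B/2$. Hence $V_q\ge KB^2/(8r)$, and item 2 applies.

Let $Y=\sum_{i>q}M_i\rho_iz_i$. Temporarily give these masks keep probability $\gamma p$, where $|\gamma-1|\le\varepsilon_0$. Then $p/2\le\gamma p\le(1+p_0)/2$. By item 2, the mean $\mu$ and variance $\sigma^2$ of $Y$ satisfy
$$\sigma^2\ge cpV_q,\qquad|\gamma\hat u-\mu|\le C\sigma\sqrt{p\Lambda/r},\qquad B\le C\sigma\sqrt{r/(pK)},$$
with constants independent of $C_0$. We can therefore choose $\phi=C'\sqrt{p\Lambda/r}$, with $C'$ independent of $C_0$, so that
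$$(\phi-3)\sigma\ge|\gamma\hat u-\mu|+10B.$$
Also $2B\phi/\sigma=O(C_0^{-1/2})$, which is at most 1 for large $C_0$. By Lemma 2, with $\beta=2B$, the event $Y\in I$ costs $O(p\Lambda/r)$ for every closed interval $I\subset[\gamma\hat u-10B,\ \gamma\hat u+10B]$ of length $2B$.

For (a), take $\gamma=1$ and $I=[\hat u-10B,\hat u-8B]\subset(-\infty,0]$. For (b), take $\gamma=1$, $\Delta=2B<h/4$, and the intervals $[h,h+2B]$ and $[h-4B,h-2B]$. For (c), take $\gamma=1\pm\varepsilon$ and an interval immediately above or below $\gamma h$. Return to keep probability $p$ by Lemma 1, which doubles the cost and adds at most $pn\varepsilon^2/(1-p)$.

In each case the event involves only masks after position $q$, so its cost adds to that of the deletion. □

**Proof of Theorem 1.** Give every unit an independent uniform variable $\omega_{l,j}\in[0,1]$, and sample it when $\omega_{l,j}\le r_l$. The variables of a layer also include those used to sample the padding zeros in Lemma 3. Define $h^l_j$ by the rule of Algorithm 1 for *all* units, sampled or not. Then $h^l$ depends only on $S_0,\dots,S_{l-1}$.

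We construct a random mask $\tilde M$ layer by layer, and write $v^l$ for the activations under it. Let $\mathcal F_l$ be generated by the variables $\omega$ and the masks of layers before $l$. Unless a failure has been declared, we maintain the following invariant for $l<L$:

> $v^l_j=\rho_{l,j}h^l_j$, and conditionally on $\mathcal F_l$ the pairs $(\mathbf 1[j\in S_l],\rho_{l,j})$ are $(r_l,R_l)$-admissible.

For input units and constant units we take $\rho=1$, so the invariant holds at $l=0$.

*Failures.* Suppose the invariant holds at $l-1$. For a unit $j$ of layer $l$, the terms $z_i=(W_l)_{ji}h_i^{l-1}$ are $\mathcal F_{l-1}$-measurable. Sort them and apply Lemma 3 conditionally. Declare failure if its conclusions fail for any unit of layer $l$. This event is $\mathcal F_l$-measurable. After a failure, draw all remaining rows of $\tilde M$ from their ordinary law.

*Layers $l<L$.* If $h_j^l=0$, draw row $j$ conditioned on $v_j^l=0$, and put $\rho_{l,j}=1$.

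If $h=h_j^l>0$, let $\mu_+$ and $\mu_-$ be the means of $v_j^l$ conditioned on High and on Low. Since $h\le\mu_+\le h+\Delta$ and $\mu_-\le h-\Delta$,
$$\pi_j=\frac{h-\mu_-}{\mu_+-\mu_-}\in[1/2,1].$$
Draw row $j$ conditioned on High if $\omega_{l,j}\le\pi_j$, and on Low otherwise. Use independent randomness for different rows.

Given $\mathcal F_l$, the ratio $\rho_{l,j}=v_j^l/h$ has mean 1 and lies in $[0,R_l]$. A sampled unit has $\omega_{l,j}\le r_l\le\pi_j$, so its ratio is at least 1. The pairs for different $j$ are conditionally independent. This establishes the invariant at $l$.

*Layer $L$.* Put $a_j=yw_jh^L_j$ and $r=r_L$. The $a_j$ are $\mathcal F_L$-measurable. Apply Lemma 3 to them with $\rho=1$, again declaring failure if its conclusions fail. Let $B$ be the output clipping level, and define
$$\zeta_j=\mathrm{clip}_B(a_j),\qquad\varepsilon_j=8\sqrt{\Lambda/r}\,|\zeta_j|/\|\zeta\|_2,$$
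with $\varepsilon_j=0$ if $B=0$. By item 1, at most $2K/r$ of the $a_j$ exceed $B$, and $\|\zeta\|_2^2\ge KB^2/(2r)$. Thus $\varepsilon_j\le8\sqrt{2/C_0}\le\varepsilon_0$ for large $C_0$. This is our last requirement on $C_0$. Also $\sum_j\varepsilon_j^2\le64\Lambda/r$.

Draw row $j$ as follows.

- If $a_j>B$, delete the whole row.
- If $0<a_j\le B$, condition on $v^L_j\le(1-\varepsilon_j)h^L_j$.
- If $a_j<0$, condition on $v^L_j\ge(1+\varepsilon_j)h^L_j$.
- If $h^L_j=0$, condition on $v^L_j=0$.
- Otherwise $w_j=0$, and we impose no condition.

In every case $yw_jv_j^L\le\zeta_j-\varepsilon_j|\zeta_j|$. Summing and using item 3, we find that in the absence of failure
$$yf(x;\theta,\tilde M)\le yb+\sum_j\zeta_j-8\|\zeta\|_2\sqrt{\Lambda/r}\le y\hat f(x).\tag{5}$$

*Total cost.* Given all the variables $\omega$ and the earlier rows, each row has its ordinary law conditioned on an event. Along every outcome, Lemma 4 bounds the sum of the costs of these events by
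$$\Gamma=C\sum_{l=1}^L\frac{n_lp\Lambda^2}{r_{l-1}}+\frac{Cp(n_{L-1}+1)\Lambda}{r_L}.$$
The last term covers the deleted rows and the terms $\varepsilon_j^2$. Since $p/r_l\le2+p(n_l+1)/k$, we have $\Gamma\le C_1\Lambda^2(U+pN/k)$.

Multiplying conditional probabilities and averaging over $\omega$ gives $\Pr[\tilde M=M_0]\le e^\Gamma\Pr[M=M_0]$ for every mask $M_0$. Lemma 3 was used at most $N$ times, so failure has probability at most $Ne^{-\Lambda}\le\eta$. Eqn. 5 now gives
$$\Pr[y\hat f\le0]\le\eta+\Pr[yf(x;\theta,\tilde M)\le0]\le\eta+e^\Gamma\Pr[yf(x;\theta,M)\le0].\qquad\square$$

For Theorem 2 we use two standard results.

- Any $Q\ge1$ polynomials of degree at most $d\ge1$ in $D$ real variables have at most $(8edQ)^D$ sign vectors in $\{-,0,+\}^Q$. This is a weak form of Warren's bound (see Goldberg and Jerrum, 1995).
- For a class of events with growth function $\Pi$, with probability at least $1-\eta$ over $m$ samples, every event has probability at most twice its empirical frequency plus $C\ln(4\Pi(2m)/\eta)/m$ (see Anthony and Shawe-Taylor, 1993).

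**Proof of Theorem 2.** The choices of $t$ and $k$ make the exponential factor in Eqn. 2 at most $e^{t/2}$. Since $e^{-t/2}\le\eta$,
$$T_\theta(x,y)\ge t\quad\Longrightarrow\quad\Pr_S[y\hat f(x)\le0]\le2\eta.\tag{6}$$

Because $k\ge\Lambda$, Chernoff's bound gives $|S_l|\le6k$ for all $l$, except with probability $\eta$. Fix such an $S$. Then $\hat f$ depends on $D=O(Lk^2)$ parameters. We count its sign vectors on $2m$ inputs by refining a partition of parameter space, following Bartlett et al. (1998).

Suppose that on each cell, every sampled value in layer $l-1$, at each input, is a fixed polynomial of degree at most $l-1$. The terms $z_i$ entering layer $l$ are then polynomials of degree at most $l$. The signs of $z_i$, $z_i\pm z_{i'}$ and $2z_i\pm z_{i'}$ determine their order and the case chosen by the algorithm. In the flat case, one further sign, that of $\hat u-8B_s$, determines the polynomial giving the unit's value. The output layer is handled in the same way.

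There are thus $2(L+1)$ refinements, each using $O(mk^3)$ polynomials per cell, of degree at most $L+1$. Since $L\le N$ and $k\le\max\{\Lambda,N\}$,
$$\ln\Pi(2m)\le CLD\ln(2mkL)\le CL^2k^2\Lambda.$$
Except with probability $\eta$, the test error of $\hat f$ is therefore at most twice its training error plus $CL^2k^2\Lambda/m$, simultaneously for all parameters.

Next condition on the sample and $\theta$. By Eqn. 6, the training error of $\hat f$ is at most $\hat e_t$, except with probability $2m\eta$. This proves the first bound.

For the second, apply Eqn. 6 to $(x,-y)$. By Markov's inequality, except with probability $2m\eta$ over $S$,
$$\Pr_{x,y}[\,T_\theta(x,-y)\ge t,\ y\hat f(x)\ge0\,]\le1/m.$$
The second probability in the theorem then exceeds the first by at most $1/m$. The failure probabilities sum to at most $6m\eta=\delta$. The final assertion follows from Eqn. 1 and $t\ge\ln(2m)$. □

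### 7.3. Networks with Small Loss

The *noise* $\xi_j$ of a unit is its preactivation minus the conditional mean of that preactivation given the preceding layer. Under DropConnect, the noises in a layer are conditionally independent.

**Lemma 5.** *Let $\xi_1,\dots,\xi_n$ be independent. Suppose each is a sum of independent centered terms, whose ranges have squared lengths summing to at most $\sigma^2$. Then $\Pr[\sum_j\xi_j^2>u]\le2^{n/2}e^{-u/\sigma^2}$.*

*Proof.* Hoeffding's lemma gives $\mathbf Ee^{\lambda\xi_j}\le e^{\lambda^2\sigma^2/8}$. Averaging over $\lambda\sim\mathcal N(0,2/\sigma^2)$ gives $\mathbf Ee^{\xi_j^2/\sigma^2}\le\sqrt2$. Apply Markov's inequality. □

A *bundle* is a set of units with identical incoming weights, and its *value* is their average. To connect one bundle to another with coefficient $a$, we give every edge between them weight $a/(p\nu)$, where $\nu$ is the size of the source. A bundle's value then differs from the ReLU of the intended linear combination by at most the average of $|\xi_j|$ over the bundle.

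**Proof of Corollary 1.** Replace each hidden unit of $g$ by a bundle of at least $n/(2G)$ units. Apply the output weights of $g$ to the final bundle values and multiply by $n^2$.

All masked weights are $O(1/n)$, and all activations are $O(1)$ under every mask. Lemma 5 applies with $\sigma^2=O(1/n)$. For any fixed $\varphi>0$, every layer therefore has $\sum_j\xi_j^2\le\varphi n$, except with probability $e^{-\Omega(n^2)}$.

On this event, induction over the layers puts every bundle within $O(\sqrt\varphi)$ of the corresponding unit of $g$. For small $\varphi$, this gives $yf\ge n^2/2$. Since $|f|=O(n^2)$ always, the loss is at most $e^{-2cn^2}$ for some $c>0$. Apply Theorem 2 with $t=cn^2/2$, $N=O(n^2)$ and $U=O(n)$. □

### 7.4. Lower Bound Constructions

The first construction combines the bundles of von Neumann (1956) with stagewise decoding of a product code, in the spirit of Spielman (1996).

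**Proof of Theorem 3.** Fix an integer $d$ with $2\ln d/\ln(48d)\ge2-\varepsilon$. Constants in this proof may depend on $d$. Put $H=6d$. The Gilbert–Varshamov bound gives a code $\mathrm{Enc}:\{0,1\}^d\to\{0,1\}^H$ with distance greater than $H/4$. We choose an integer $s\ge1$ at the end.

*Encoding.* Index $d^{2s}$ examples by $(a,i)\in[d]^s\times[d]^s$, and regard their labels $y(a,i)$ as bits. For a given example and $0\le j\le s$, take the array $y(a,i_1,\dots,i_j,\cdot)$ and encode it along axes $s,s-1,\dots,j+1$, in that order. Call the result $X^j$.

The array $X^j$ has $H^{s-j}$ entries, $X^0$ depends only on $a$, and $X^s$ is the label. Each entry of $X^j$ is bit $i_j$ of the message encoded on one line of $X^{j-1}$. Different entries use disjoint lines.

*Network.* Every layer contains $sd+1$ *global* bundles of size $\lfloor n/(4sd)\rfloor$. At the input, one of them, denoted $o$, is all ones. The others are selectors, with selector $(j,e)$ equal to $\mathbf 1[i_j\ne e]$. Global bundles are copied from layer to layer with coefficient 1.

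The remaining, *local*, bundles of a layer share $n/2$ units equally, rounding down. At the input there are $d^s$ of them. Bundle $a$ is all ones and the others are zero.

Layer $2j+1$ has two bundles for each entry of $X^j$, asserting its two possible values. In layer 1 these read the input bundles, with coefficients 0 and 1 that store $X^0$. All later local bundles are NOR gates, with intended preactivation $o-4\sum(\text{inputs})$.

For each entry of $X^j$, $j\ge1$, layer $2j$ has a gate for every triple
$$(u,e,Q),\qquad u\in\{0,1\}^d,\quad e\in[d],\quad Q\subset[H],\quad|Q|\ge7H/8.$$
Its inputs are selector $(j,e)$ and the bundles on the relevant line that contradict $\mathrm{Enc}(u)$ at positions in $Q$. In layer $2j+1$, the bundle asserting value $\beta$ is the NOR of those gates with $u_e\ne\beta$. The output is the difference of the two final bundles. The depth is $2s+1$, and all NOR gates have fan-in at most a constant $F$.

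*Decoding.* Put $\lambda=1/(20F)$. Call a bundle *on* if its value is at least $1/2$, *off* if it is at most $\lambda$, and *faulty* if its average $|\xi_j|$ exceeds $\lambda$. An entry is *correct* if the bundle asserting its true value is on and the other is off.

Suppose the global bundles are within $\lambda$ of their input values. A nonfaulty NOR gate is then on when all its inputs are off, and off when any input is on.

Consider an entry whose line has at most $H/8$ incorrect entries and none of whose gates is faulty. The gate with the true message, $e=i_j$ and $Q$ the set of correct positions is on. Every gate for which $u_e$ is the wrong bit is off. Indeed, either its selector is on, or $u$ is the wrong message, and then the distance of the code supplies a correct position in $Q$ contradicting $\mathrm{Enc}(u)$. So the entry is correct.

*Noise.* Suppose every layer has $\sum_j\xi_j^2\le\varphi n$, where $\varphi=c8^{-s}$ and $c$ is small. The global bundles drift by at most $(2s+1)\sqrt{8sd\varphi}\le\lambda$. Local bundles belonging to $X^j$ have size at least $n/(CH^{s-j})$, so at most $C\varphi H^{s-j}$ of them are faulty. The fraction $\beta_j$ of incorrect entries of $X^j$ thus satisfies
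$$\beta_0\le C\varphi,\qquad\beta_j\le8\beta_{j-1}+C\varphi.$$
Hence $\beta_s<1$, and the output has the right sign.

If the noise bound holds in all earlier layers, every unit feeding the current layer has value at most 3. Each current unit reads only a constant number of nonzero bundles, all of size at least $n/(CH^s)$. By Lemma 5, the current layer violates the bound with probability at most
$$2^{n/2}\exp\big(-c'n^2/(48d)^s\big).$$

Choose the largest $s$ with $(48d)^s\le c''n^2/t$, for a small $c''\le c'/3$. Since $t\ge n$, all bundles are nonempty and have the sizes claimed. The error probability is at most $(2s+1)2^{n/2}e^{-3t}\le e^{-t}$, and $d^{2s}\ge c_\varepsilon(n^2/t)^{2-\varepsilon}$. If no $s\ge1$ qualifies, then $n^2/t$ is bounded and the assertion is empty for small $c_\varepsilon$. □

The second construction uses error correction of the kind found in associative memories (Hopfield, 1982).

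**Proof of Theorem 4.** Four-wise independent uniform signs in dimension $d$ have a sample space of size $O(d^2)$ (Alon et al., 1986). Take $d=2^s=\Theta(\sqrt n)$, with a small implied constant. Repeat this space to obtain $g_1,\dots,g_\nu\in\{\pm1\}^d$ with $n/4\le\nu\le n/2$. Averages over $j$ satisfy
$$\operatorname{avg}g_j=0,\qquad\operatorname{avg}g_jg_j^T=I,\qquad\operatorname{avg}(g_j\cdot z)^4\le3\|z\|^4.\tag{7}$$
The inputs are $x^{(a)}=(g_{j,a})_{j\le\nu}$ for $a\in[d]$.

Given a labelling, repeatedly merge pairs of surviving indices within each class, leaving all other indices fixed. This gives maps $\pi_1,\dots,\pi_s:[d]\to[d]$, each at most two-to-one. Their composition sends the positive class to an index $a_+$ and the negative class to a different index $a_-$. The matrices defined by $P_le_a=e_{\pi_l(a)}$ have norm at most $\sqrt2$.

Write $m_j$ and $m_j^\pm$ for the Dropout masks of the layer in question. Let $u^0=\operatorname{avg}(2m_jx_jg_j)$, and define the units and the state of layer $l$ by
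$$v_j^\pm=\mathrm{relu}(2g_j\cdot P_lu^{l-1}\pm1),\qquad u^l=\operatorname{avg}\big(2(m_j^+v_j^+-m_j^-v_j^-)g_j\big).$$
The state is linear in the masked layer, so it is absorbed into the next weight matrix. The output is $u^s_{a_+}-u^s_{a_-}$, omitting a term if its class is empty.

On input $x^{(a)}$, put $a_0=a$ and $a_l=\pi_l(a_{l-1})$. We show inductively that $\|u^l-e_{a_l}\|\le\varepsilon=1/60$. Note that $\mathbf Eu^0=e_a$.

Suppose the estimate holds at $l-1$, and condition on $u^{l-1}$. Then $z=P_lu^{l-1}-e_{a_l}$ has norm at most $\sqrt2\varepsilon$. The number
$$v_j^+-v_j^--1=\mathrm{clip}_1(2g_j\cdot P_lu^{l-1})$$
equals $g_{j,a_l}$ unless $|g_j\cdot z|>1/2$. By Eqn. 7, the exceptions form a fraction at most $192\varepsilon^4$ of the indices. Bessel's inequality gives
$$\|\mathbf Eu^l-e_{a_l}\|\le2\sqrt{192}\,\varepsilon^2\le\varepsilon/2.$$

For a unit vector $z'$, the variable $z'\cdot(u^l-\mathbf Eu^l)$ is a sum of independent random signs with fixed coefficients. By Eqn. 7 and Cauchy–Schwarz, the squared coefficients sum to $O(1/n)$. This also holds for $l=0$. Hoeffding's inequality and a $1/2$-net of the sphere give
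$$\Pr[\,\|u^l-\mathbf Eu^l\|>\varepsilon/2\,]\le5^de^{-c'n}.$$
Since $d=O(\sqrt n)$, a union bound over the $s+1$ layers shows that the output has the right sign except with probability $e^{-cn}$. □
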